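# THE VARIANCE–BIAS BALANCE OF MINIMAX ESTIMATORS IN GAUSSIAN REGRESSION AT A POINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

At its best bandwidth, a kernel estimator of order $p$ has asymptotic variance equal to $2p$ times its squared bias. It is asked whether this balance persists when one optimizes over all estimators. The question is answered for estimation at an interior point of a function with bounded $p$th derivative, from equally spaced data with normal errors of known variance. For every asymptotically minimax sequence of estimators, with variance and squared bias averaged over any asymptotically least favorable priors, the ratio of the two is shown to stay below $2p$ by a positive margin. An exact law nevertheless holds. If variance is measured by the response to small perturbations of the errors, which changes nothing for linear estimators, it accounts in the limit for precisely the fraction $2p/(2p+1)$ of the risk. A finite sample lower bound on maximum bias is also given for arbitrary models with independent, identically distributed observations.

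KEY WORDS: bandwidth selection; Hermite expansion; least favorable prior; nonlinear estimation; nonparametric regression.

## 1. INTRODUCTION

Most bandwidth selectors minimize an estimate of risk. Eubank and Schucany (1990) instead solve an equation that holds at the minimum and fixes the proportion of variance to squared bias. Both sides of that equation make sense for any estimator, with or without a bandwidth. In this paper we determine whether the best estimators satisfy it.

Suppose that

$$Y_i=m(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. The object of interest is $m(t)$ for a fixed $t\in(0,1)$. A kernel estimator of order $p$ has variance approximately proportional to $1/nh$ and squared bias approximately proportional to $h^{2p}$. The bandwidth $h$ that minimizes the sum therefore gives, to first order,

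$$Var=2p\,Bias^2,\qquad\text{or equivalently}\qquad Var=r\cdot mse. \tag{1.2}$$

Here and below $r=2p/(2p+1)$ and $s=1-r$.

Among all estimators, optimality at a single $m$ is vacuous. We therefore fix an integer $p\ge1$ and a constant $L>0$, and put

$$\mathcal F=\{m\in C^p[0,1]:|m^{(p)}|\le L\},\qquad R_n=\inf_T\sup_{m\in\mathcal F}E(T-m(t))^2. \tag{1.3}$$

Estimators $T_n$ are *asymptotically minimax* if their maximum risk is $(1+o(1))R_n$. Priors $\nu_n$ on $\mathcal F$ are *asymptotically least favorable* if their Bayes risk is $(1-o(1))R_n$. Such priors exist by the minimax theorem (Le Cam, 1986, Chapter 2).

The linear theory is well understood. Linear minimax estimators satisfy (1.2) asymptotically at their worst case (cf. Donoho, 1994, Cai and Low, 2003, and Armstrong and Kolesár, 2020). Linear minimax estimators can, however, be improved (Sacks and Strawderman, 1982), and we know of no closed form for the minimax estimator or for the constant in $R_n$.

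The closest results for arbitrary estimators bound the maximum variance in terms of the maximum bias. Low (1995) showed that affine estimators are optimal for this tradeoff, and Derumigny and Schmidt-Hieber (2023) obtained bounds of the correct order in several models. Inserting the variance bound $R_n$ in Low's theorem shows that an asymptotically minimax estimator has maximum squared bias at least $(sr^{2p}+o(1))R_n$, or about $.082R_n$ when $p=2$. Since the two maxima can occur at different functions, such results do not say how the risk is divided where it is largest.

We show that, under asymptotically least favorable priors, every asymptotically minimax sequence violates (1.2) in the direction of too much bias. We also show that the second form of (1.2) becomes exact for all such sequences once $Var$ is replaced by a delta method version of it.

Section 2 defines this version of the variance. The main theorem is stated and proved in Section 3. Section 4 gives a one-sided finite sample bound that needs no normality, and Section 5 lists what remains open.

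## 2. THE VARIANCE OF A NONLINEAR ESTIMATOR

Fix $m$ and an estimator $T$ with finite risk. For $0\le u<1$ let $Y^u$ be a second data set from (1.1) with errors $u\epsilon_i+(1-u^2)^{1/2}\tilde\epsilon_i$, where $\tilde\epsilon$ is an independent copy of $\epsilon$. Define

$$V_u=\frac{E\{T(Y)-T(Y^u)\}^2}{2(1-u)}. \tag{2.1}$$

Then $V_0=Var$, and for a linear estimator $V_u=Var$ for every $u$. Kernel calculations thus give no indication of which $V_u$ belongs in (1.2).

Write $\epsilon=\sigma Z$ and $T-m(t)=\sum_{k\ge0}e_k(Z)$, where $e_k$ is a combination of Hermite polynomials of total degree $k$. Put $a_k=Ee_k^2$. Mehler's formula states that $E\{e_k(Z)\mid Z^\circ\}=u^ke_k(Z^\circ)$ when the standard normal vectors $Z$ and $Z^\circ$ are jointly normal with cross covariance $uI$. Hence

$$Bias^2=a_0,\qquad Var=\sum_{k\ge1}a_k,\qquad V_u=\sum_{k\ge1}(1+u+\dots+u^{k-1})a_k. \tag{2.2}$$

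As $u\uparrow1$, $V_u$ increases to $\sum ka_k$. For smooth $T$ this is $\sigma^2E|\nabla T(Y)|^2$, the expected delta method variance (cf. Chernoff, 1981).

We measure nonlinearity by $a_*=\sum_{k\ge2}a_k$. This is the mean squared distance from $T$ to the nearest affine function of the data, whose coefficients are allowed to depend on $m$. By (2.2),

$$V_u\ge Var+ua_*. \tag{2.3}$$

The following reasoning suggests the result, although it does not prove it. For a fixed prior, the derivative of the Bayes risk with respect to $\log\sigma^2$ is the expected delta method variance of the Bayes estimator (cf. Guo, Wu, Shamai and Verdú, 2011). For a least favorable prior the Bayes risk touches the minimax risk, which behaves like $\sigma^{2r}$. One would like to equate the derivatives. However, the power law is only asymptotic, and the curvature of the Bayes risk need not stay bounded as the dimension grows. Lemma 4 below overcomes this by confining the perturbation to a bounded number of directions.

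## 3. ASYMPTOTIC PROPERTIES

A bar denotes the average of a function of $m$ with respect to $\nu_n$.

**Theorem 1.** Assume (1.1) and (1.3). Let $T_n$ be asymptotically minimax and $\nu_n$ asymptotically least favorable. Then the following hold for $T_n$.

(a) $\displaystyle\lim_{u\uparrow1}\ \limsup_{n\to\infty}\ \Big|\frac{\overline V_u}{R_n}-\frac{2p}{2p+1}\Big|=0.$

(b) There is a $c_p>0$, depending only on $p$, such that $\displaystyle\limsup_{n\to\infty}\ \overline{Var}\,/\,\overline{Bias^2}\le 2p-c_p.$

(c) Every limit point $x$ of $\overline{Bias^2}/R_n$ satisfies $\pi^2x(1-x)^{2p}\ge sr^{2p}$. In particular $x<5/(2p+1)$, and $x<2/3$ when $p=2$.

Part (a) is the exact form of the balance. It requires no knowledge of the estimators, the priors or the minimax constant. The order of the limits matters, since adding a negligible but rapidly oscillating term to $T_n$ preserves asymptotic minimaxity and can make the gradient arbitrarily large.

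Parts (b) and (c) place the share of squared bias strictly between $1/(2p+1)$ and $5/(2p+1)$. For $p=2$ the ratio of variance to squared bias has all its limit points in $(1/2,4)$, whereas (1.2) prescribes 4. By (a), the surplus of squared bias over $R_n/(2p+1)$ is, in the limit, exactly the amount by which $\overline V_u$ exceeds $\overline{Var}$.

**Proof of Theorem 1.** We use five lemmas. The first combines the renormalization argument of Donoho and Low (1992) with a white noise approximation of the kind in Brown and Low (1996). We include a proof because $\mathcal F$ and the loss are unbounded.

**Lemma 1.** For fixed $\sigma$ and $L$, $R_n\sim\kappa_pL^{2s}(\sigma^2/n)^r$, where $0<\kappa_p<\infty$ depends only on $p$.

*Proof.* Let $W(\tau)$ be the minimax risk for $f(t)$ given $dX=f\,dx+\tau^{1/2}dB$ on $[0,1]$. Here $B$ is Brownian motion, $f\in C^p(\mathbb R)$ and $|f^{(p)}|\le L$. Substitute $f(t+hx)=Lh^pg(x)$ with $h=(\tau/L^2)^s$. This shows that $W(\tau)/(L^{2s}\tau^r)$ is the minimax risk for $g(0)$ with unit noise, $|g^{(p)}|\le1$, and observation interval $[-t/h,(1-t)/h]$. That risk is finite and decreases as the interval grows. It is bounded away from zero by the two point problem $\pm g$, with $g$ compactly supported and $g(0)\ne0$. Hence $W(\tau)\sim\kappa_pL^{2s}\tau^r$ as $\tau\to0$.

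For the lower bound on $R_n$ take $\tau=\sigma^2/n$. The variables $Y_i=n\int_{t_i-1/n}^{t_i}dX$ follow (1.1) with $m(x)=n\int_{x-1/n}^xf$, and $m\in\mathcal F$. The functional $\lambda(f)=f(t)-m(t)$ is bounded by $\sup_{[0,1]}|f'|/n$. Let $\hat q$ be the projection of $dX$ on the polynomials of degree less than $p$. Since $\hat q-f$ is unchanged when such a polynomial is added to $f$, $E\sup_{[0,1]}|\hat q'-f'|^2$ is uniformly bounded. The estimators $T(Y)+\lambda(\hat q)$ now give $W(\sigma^2/n)^{1/2}\le R_n^{1/2}+O(1/n)$.

For the upper bound, given $y\in\mathbb R^n$, fit a polynomial of degree less than $p$ by least squares. Let $\mathcal Ey$ be this polynomial plus the step function equal to the $i$th residual on $(t_i-1/n,t_i]$. The fitted polynomial has derivative $O(n^{-1/2}|y|)$, so $\|\mathcal Ey\|_2\le(1+C/n)n^{-1/2}|y|$. The map $\mathcal E$ reproduces polynomials of degree less than $p$. On subtracting a Taylor polynomial, we see that the mean of $\mathcal EY$ is uniformly within $O(1/n)$ of $m$.

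Adding independent Gaussian noise to $\mathcal EY$ therefore produces a white noise observation with $\tau_n=(1+C/n)^2\sigma^2/n$ and drift $m+O(1/n)$. Its law is within $O(n^{-1/2})$, in total variation, of the law with drift $m$.

Let $S$ be a kernel estimator for which $n^{r/2}(S-m(t))$ is normal with uniformly bounded mean and variance under both drifts. Truncate a nearly minimax white noise estimator to $S\pm Mn^{-r/2}$. The error does not increase if this interval contains $m(t)$, and otherwise it is at most $2|S-m(t)|$. So $n^r$ times the maximum risk increases by an amount that vanishes as $M\to\infty$. The truncated error, multiplied by $n^{r/2}$, has bounded fourth moment under both drifts. Its two risks thus differ by $o(n^{-r})$, uniformly in $m$. Averaging out the added noise gives $R_n\le W(\tau_n)+o(n^{-r})$. □

We now rescale. Put $h=(\sigma^2/nL^2)^s$, $N=nh$, $x_i=(t_i-t)/h$ and $g(x)=m(t+hx)/(Lh^p)$. Then $g$ ranges over the class $\mathcal G$ of $C^p$ functions with $|g^{(p)}|\le1$, on an interval that increases to $\mathbb R$. For a function $f$, let $[f]\in\mathbb R^n$ have entries $N^{-1/2}f(x_i)$. The data and the target become

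$$y=Y/\sigma=[g]+Z,\qquad \theta=m(t)/R_n^{1/2}=\omega_ng(0),\qquad \omega_n\to\kappa_p^{-1/2}.$$

Estimators are also divided by $R_n^{1/2}$, so the minimax risk is 1. By Lemma 1, for fixed $\lambda,u>0$,

$$\text{the minimax risk over }\lambda\mathcal G\text{ with noise variance }u\text{ tends to }\lambda^{2s}u^r. \tag{3.1}$$

From here on $E$ includes the average over $\nu_n$, while $E_g$ holds $g$ fixed.

For fixed $A>0$, let $P_Ay$ be the polynomial $q$ of degree less than $p$ for which $[q]$ is the least squares fit to $y$ on the window $|x_i|\le A$. Let $\Pi_Ay$ equal $[P_Ay]$ on the window and zero elsewhere, so that $\Pi_A$ is an orthogonal projection. By equivalence of norms on polynomials, for large $n$,

$$P_Ay(x)=\sum_{j<p}\alpha_j(x/A)^j,\qquad|\alpha_j|\le CA^{-1/2}|\Pi_Ay|. \tag{3.2}$$

Apply this to $g$ minus its Taylor polynomial at 0. We find that $f_A=g-P_A[g]$ satisfies

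$$|f_A^{(j)}(x)|\le C(A+|x|)^{p-j}\quad(0\le j<p),\qquad|f_A^{(p)}|\le1. \tag{3.3}$$

Write the local polynomial estimator $\omega_nP_Ay(0)$ as $v_A\cdot y$. Then

$$|v_A\cdot[g]-\theta|\le CA^p,\qquad|v_A|\le CA^{-1/2}. \tag{3.4}$$

The constants in (3.2)–(3.4) depend only on $p$.

Let $T^*$ be the Bayes estimator for $\nu_n$, and put $e^*=T^*-\theta$. With $\xi=v_1\cdot y-\theta$ we have $e^*=\xi-E(\xi\mid y)$, so each moment of $e^*$ is bounded in $n$. Also $E(e^*\mid y)=0$, $E(e^*)^2\to1$, and

$$E(T_n-T^*)^2=E(T_n-\theta)^2-E(e^*)^2\to0. \tag{3.5}$$

For fixed $u$, the square roots of $\bar a_0$, $\overline{Var}$ and $\overline V_u$ are seminorms of the error, bounded by a multiple of its $L^2$ norm. These quantities therefore differ by $o(1)$ between $T_n$ and $T^*$, and we may work with either estimator.

**Lemma 2.** For $0<u<1$, $\limsup_n\overline V_u\le(1-u^r)/(1-u)$.

*Proof.* We work with $T^*$. Let $Z^\circ=u^{1/2}Z+(1-u)^{1/2}\tilde Z$, with $\tilde Z$ an independent standard normal vector. Then $[g]+u^{-1/2}Z^\circ$ is a function of $(y,\tilde Z)$ and is a data set with noise variance $1/u$. By (3.1) there is an estimator $U$ based on it with maximum risk $u^{-r}+o(1)$. Since $e^*$ is orthogonal to $U-T^*$,

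$$E(e^*)^2=E\{e^*(U-\theta)\}=E\{E(e^*\mid g,Z^\circ)(U-\theta)\}\le\Big(\sum_ku^k\bar a_k\Big)^{1/2}\{u^{-r}+o(1)\}^{1/2}.$$

The last step uses Mehler's formula. Thus $\sum u^k\bar a_k\ge u^r-o(1)$. Finally, $(1-u)\overline V_u=E(e^*)^2-\sum u^k\bar a_k$ by (2.2). □

The next lemma shows that $T_n$ is not approximately linear, even with weights that depend on the unknown function. Like the argument of Sacks and Strawderman (1982), it uses a nonlinear function of an auxiliary linear statistic.

**Lemma 3.** For $T_n$, $\liminf_n\bar a_*$ is at least a positive constant depending only on $p$.

*Proof.* For fixed $g$ write $T_n-\theta=e(Z)=b+w\cdot Z+q(Z)$, where $q=\sum_{k\ge2}e_k$. Uniformly in $g$,

$$b^2+|w|^2+a_*\le1+o(1).$$

By (3.5), $E\{e\,\psi_n(y)\}\to0$ for any statistics $\psi_n$ with bounded second moments.

Use (3.4) to choose $A$ and $A'$, depending only on $p$, so that $|v_A\cdot[g]-\theta|\le1/8$ and $|v_{A'}|\le1/8$. Taking $\psi_n=T_n-v_A\cdot y$ gives

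$$E\{b\,(v_A\cdot[g]-\theta)+w\cdot v_A\}=Ee^2+o(1)\to1.$$

Put $\zeta=8(v_A-v_{A'})$, $\beta=\zeta\cdot[g]$ and $\gamma=w\cdot\zeta$. Then $E\gamma\ge6-o(1)$. By (3.4), $|\zeta|$ and $|\beta|$ are at most some $M$ depending only on $p$. Let $\chi(x)=\min\{1,(x-3)_+\}$. For large $n$ we have $\gamma\le4+2M\chi(\gamma)$, and so

$$E\chi(\gamma)\ge1/(2M). \tag{3.6}$$

Now take

$$\psi_n(y)=\exp(\zeta\cdot y-|\zeta|^2/2)\,\chi\{T_n(y)-T_n(y-\zeta)\},$$

which has bounded second moment. Put $\Delta=e(Z+\zeta)-e(Z)=\gamma+q(Z+\zeta)-q(Z)$. Shifting the normal density by $\zeta$, and using $\Delta\chi(\Delta)\ge3\chi(\Delta)$, we obtain

$$E_g(e\psi_n)=\exp(\beta)\,E_g\{(e+\Delta)\chi(\Delta)\}\ge\exp(\beta)\,E_g\{(e+3)\chi(\Delta)\}.$$

The same shift and the Cauchy–Schwarz inequality give

$$E_g\{\chi(\Delta)-\chi(\gamma)\}^2\le E_g|\Delta-\gamma|\le\{1+\exp(M^2/2)\}a_*^{1/2}.$$

For large $n$ we have $b+3\ge1$ and $E_g(e+3)^2\le25$. It follows that $E_g\{(e+3)\chi(\Delta)\}\ge\chi(\gamma)-Ca_*^{1/4}$, with $C$ depending only on $p$. Averaging over $g$, we conclude from (3.6) and Jensen's inequality that

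$$o(1)\ge\frac{\exp(-M)}{2M}-C\exp(M)\,\bar a_*^{1/4}.\qquad\square$$

To reverse Lemma 2 we need a map of bounded rank that can stand in for the identity.

**Lemma 4.** Let $\varepsilon>0$. There is an integer $d$ such that, for all large $n$, one can find a linear map $\mathcal Q:\mathbb R^n\to C^p(\mathbb R)$ of rank at most $d$ and a vector $v$ with $|v|\le\varepsilon$ for which

(i) the matrix $Q:y\mapsto[\mathcal Qy]$ has operator norm at most $1+\varepsilon$;

(ii) $|(\mathcal Q[g])^{(p)}|\le1+\varepsilon$ for all $g\in\mathcal G$;

(iii) $|\omega_n\mathcal Q[g](0)+v\cdot[g]-\theta|\le\varepsilon$ for all $g\in\mathcal G$.

*Proof.* We first localize. Let $\phi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $D\ge3$ put

$$\phi_A(x)=\phi_0\{\log(|x|/A)/\log D\},\qquad\phi_A(0)=1.$$

This function vanishes for $|x|\ge DA$. Its derivatives vanish for $|x|\le A$ and satisfy $|x^j\phi_A^{(j)}(x)|\le C/\log D$ for $1\le j\le p$. By (3.3) and Leibniz's rule, $|(\phi_Af_A)^{(p)}|\le1+C/\log D$. Fix $D$ so that this is at most $1+\varepsilon$. By (3.2),

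$$|[\phi_AP_Ay]|\le C_D|\Pi_Ay|,$$

with $C_D$ independent of $A$.

We make this last term small by averaging over separated scales. Choose $J$ with $C_D(2/J)^{1/2}\le\varepsilon$. For $A<A'$, (3.2) gives $\|\Pi_A\Pi_{A'}\|\le C(A/A')^{1/2}$. We can therefore fix $A_1<\dots<A_J$ such that $|v_{A_j}|\le\varepsilon$ and $\|\Pi_{A_i}\Pi_{A_j}\|\le1/J$ for $i\ne j$. The block Gram matrix $(\Pi_{A_i}\Pi_{A_j})$ then has norm at most 2, so $\sum_j|\Pi_{A_j}y|^2\le2|y|^2$.

Let $\Phi_j$ be the diagonal matrix with entries $\phi_{A_j}(x_i)$, and set

$$Ky=\frac1J\sum_j\big(\Phi_jy-[\phi_{A_j}P_{A_j}y]\big),\qquad v=\frac1J\sum_jv_{A_j}.$$

Then $\|K\|\le1+\varepsilon$ and $|v|\le\varepsilon$. Moreover $K[g]=[F]$, where $F=J^{-1}\sum_j\phi_{A_j}f_{A_j}$ satisfies

$$|F^{(p)}|\le1+\varepsilon,\qquad\omega_nF(0)+v\cdot[g]=\theta.$$

Both $F$ and every $Ky$ vanish outside $[-DA_J,DA_J]$, and $F'$ is bounded uniformly in $g$ and $n$.

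It remains to reduce the rank. Continue the design over the whole line and extend vectors by zeros. Fix a small $b_0>0$, and group the design into consecutive bins of $\ell=\lceil b_0N\rceil$ points. The bins have width $b_n=\ell/N$ and centers $z_k$. Let $\bar y_k$ be $N^{1/2}$ times the mean of $y$ over bin $k$. With $\mathcal B$ the centered cardinal B-spline of degree $p+1$, define

$$\mathcal Hy(x)=\sum_k\bar y_k\,\mathcal B\{(x-z_k)/b_n\},\qquad\mathcal Q=\mathcal HK.$$

The rank of $\mathcal Q$ is at most $2DA_J/b_0+2$. Since the integer translates of $\mathcal B$ sum to one, the matrix $y\mapsto[\mathcal Hy]$ is nonnegative with row and column sums at most one. Its norm is thus at most one, which proves (i).

By the differentiation formula for B-splines, $(\mathcal H[F])^{(p)}(x)$ is a convex combination of $p$th differences of $F$ with step $b_n$, divided by $b_n^p$. This proves (ii). Finally, $\mathcal H[F](0)$ is a convex combination of values of $F$ within $(p+3)b_n$ of 0. Hence (iii) holds if $b_0$ is small enough. □

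**Lemma 5.** $\lim_{u\uparrow1}\liminf_n\overline V_u\ge r$.

*Proof.* We work with $T^*$. Fix $0<\varepsilon<1/6$ and apply Lemma 4. Let $\Pi$ be the orthogonal projection on the sum of the ranges of $Q$ and $Q^\top$. Then $Q=\Pi Q\Pi$, and $\Pi$ has rank at most $2d$. Constants in this proof may depend on $\varepsilon$ but not on $n$.

Differentiating the posterior mean gives

$$\nabla T^*=E(e^*Z\mid y),\qquad\nabla^2T^*=-E(e^*Z_cZ_c^\top\mid y),\qquad Z_c=Z-E(Z\mid y).$$

Put $G=\Pi\nabla T^*$. The moments of $e^*$ and $|\Pi Z|$ are bounded, so in Frobenius norm

$$E\|\Pi\,\nabla^2T^*\,\Pi\|_F^2\le C. \tag{3.7}$$

For small $\eta>0$ put $\lambda=1+\eta(1+\varepsilon)$ and $\delta=\lambda^2-1$. Suppose that we also observe $y_+=\delta^{1/2}\Pi[g]+Z_+$, where $Z_+$ is an independent standard normal vector in the range of $\Pi$. Let $\Gamma$ be the resulting decrease in Bayes risk. We bound $\Gamma$ from both sides.

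For the lower bound, note that $\tilde y=(I+\delta\Pi)^{-1}(y+\delta^{1/2}y_+)$ is normal with mean $[g]$ and covariance $(I+\delta\Pi)^{-1}$. By (i), $(I+\eta Q)\tilde y$ has covariance at most $I$. Adding independent noise turns it into a data set with unit noise variance for the function $g+\eta\mathcal Q[g]$. By (ii) this function lies in $\lambda\mathcal G$. So (3.1) provides an estimator $U$ of $\theta+\eta\omega_n\mathcal Q[g](0)$ with root mean squared error at most $\lambda^s+o(1)$.

By (iii) and $|v|\le\varepsilon$, the estimator $(U+\eta\,v\cdot y)/(1+\eta)$ of $\theta$ has root mean squared error at most

$$\frac{\lambda^s+2\eta\varepsilon}{1+\eta}+o(1)\le1-\frac{\eta(r-3\varepsilon)}{1+\eta}+o(1).$$

Since $E(e^*)^2\to1$, we have

$$\Gamma\ge2\eta(r-3\varepsilon)-3\eta^2-o(1). \tag{3.8}$$

For the upper bound, observing $(y,y_+)$ is equivalent to observing $y$ and

$$X=y_+-\delta^{1/2}\Pi y=Z_+-\delta^{1/2}\Pi Z.$$

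Thus $\Gamma=E\{E(e^*\mid y,X)^2\}$. Let $X_0$ be standard normal in the range of $\Pi$ and independent of $(g,Z)$, and put $\Lambda=\exp(-\delta^{1/2}X_0\cdot\Pi Z-\delta|\Pi Z|^2/2)$. This is the conditional likelihood ratio of $X$ to $X_0$, so Bayes' formula and Jensen's inequality give

$$\Gamma=E\,\frac{E(e^*\Lambda\mid y,X_0)^2}{E(\Lambda\mid y,X_0)}\le E\big\{E(e^*\Lambda\mid y,X_0)^2\,E(\Lambda^{-1}\mid y,X_0)\big\}.$$

Now $\log\Lambda$ is a quadratic form in at most $4d$ standard normal variables, with coefficients $O(\delta^{1/2})$. Hence, uniformly in $n$ as $\delta\to0$,

$$\Lambda=1-\delta^{1/2}X_0\cdot\Pi Z+O(\delta)\ \text{ in }L^8,\qquad\Lambda^{-1}=1+O(\delta^{1/2})\ \text{ in }L^2.$$

Because $E(e^*\mid y)=0$ and $e^*$ is bounded in $L^8$, we get $E(e^*\Lambda\mid y,X_0)=-\delta^{1/2}X_0\cdot G+O(\delta)$ in $L^4$. Therefore

$$\Gamma\le\delta E|G|^2+C\delta^{3/2}. \tag{3.9}$$

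The vector $G$ does not depend on $\eta$. Compare (3.8) with (3.9), and let $n\to\infty$ and then $\eta\to0$. This yields

$$\liminf_nE|G|^2\ge(r-3\varepsilon)/(1+\varepsilon).$$

To pass from $G$ to $\overline V_u$, use coordinates for $Z$ in which the range of $\Pi$ is a coordinate subspace. Expand $e^*$ in orthonormal Hermite products with coefficients $c_\alpha(g)$. Let $k_\alpha$ be the total degree, and $j_\alpha\le k_\alpha$ the degree in the coordinates of $\Pi$. Then $E|G|^2=E\sum j_\alpha c_\alpha^2$, and (3.7) says that $E\sum j_\alpha(j_\alpha-1)c_\alpha^2\le C$. For $j\le k$,

$$1+u+\dots+u^{k-1}\ge j-(1-u)j(j-1)/2.$$

So (2.2) gives $\overline V_u\ge E|G|^2-C(1-u)$. Let $n\to\infty$, then $u\uparrow1$, and then $\varepsilon\to0$. □

We can now finish the proof. Since $(1-u^r)/(1-u)\to r$ as $u\uparrow1$, Lemmas 2 and 5 give (a).

By (2.3) and Lemma 2, $\limsup(\overline{Var}+\bar a_*)\le r$. Lemma 3 then gives $\limsup\overline{Var}\le r-c$, with $c>0$ depending only on $p$. Since $\overline{Var}+\overline{Bias^2}\to1$ and $r/s=2p$, part (b) follows.

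For (c) we adapt the linear duality argument of Ibragimov and Khas'minskii (1984) and Donoho (1994). Fix any $u>0$, and let $\rho=u^r+o(1)$ be the minimax risk with noise variance $u$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes risk below by the reciprocal of the sum of the sample and prior informations. Apply it to the family $\{\lambda g:|\lambda|\le1\}$ with prior density $\cos^2(\pi\lambda/2)$, whose information is $\pi^2$. It gives $\theta\le H([g])$ for all $g\in\mathcal G$, where

$$H(z)=\{\rho(\pi^2+|z|^2/u)\}^{1/2}.$$

Separate the convex set $\{([g],\theta):g\in\mathcal G\}$ from the open convex region above the graph of $H$. We obtain $B$ and $v$ with $\theta\le B+v\cdot[g]$ on $\mathcal G$ and $B+v\cdot z\le H(z)$ for all $z$. By the symmetry of $\mathcal G$, the first inequality gives $|v\cdot[g]-\theta|\le B$. The second gives $B^2/\pi^2+u|v|^2\le\rho$. Hence, for $T^*$,

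$$E(e^*)^2=E\{e^*(v\cdot y-\theta)\}\le\bar a_0^{1/2}B+\bar a_1^{1/2}|v|\le\{\rho(\pi^2\bar a_0+\bar a_1/u)\}^{1/2}.$$

Every limit point $x$ therefore satisfies $1\le u^r\{\pi^2x+(1-x)/u\}$ for all $u>0$. The infimum of the right side is $(\pi^2x/s)^s\{(1-x)/r\}^r$, which proves the inequality in (c).

With $x=zs$, that inequality implies $\pi^2z\exp(1-z)\ge1$, which fails for $z\ge5$. For $p=2$ it fails for $x\ge2/3$, because $2\pi^2/243<256/3125$. □

Part (b) has a consequence that makes no reference to priors.

**Corollary.** Assume (1.1) and (1.3), and let $T_n$ be asymptotically minimax. For large $n$ there are $m_n\in\mathcal F$ at which the risk of $T_n$ is $(1+o(1))R_n$ and $Var\le(2p-c_p/2)Bias^2$.

*Proof.* The risk is at most $(1+o(1))R_n$ everywhere, and its $\nu_n$ average is at least $(1-o(1))R_n$. It is therefore $(1+o(1))R_n$ on sets of $\nu_n$ probability tending to one. The function $\{Var-(2p-c_p/2)Bias^2\}/R_n$ is bounded, and by (b) its average stays below a negative constant. So it is negative somewhere on those sets. □

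## 4. A FINITE SAMPLE BOUND

A lower bound of $s$ on the share of squared bias does not depend on normality or on regression. Let $X_1,X_2,\dots$ be independent with common law $P$ in an arbitrary family. Let the target $\theta(P)$ lie in a separable Hilbert space, with squared norm as the loss. In this section $R_n$ is the minimax risk from $n$ observations, $r$ is any number in $(0,1)$, and $s=1-r$.

**Theorem 2.** Let $T_n$ be based on $n$ observations and have maximum risk $M_n<\infty$. For every $l>n$,

$$\sup_P\|Bias\|^2\ge\frac{lR_l-nM_n}{l-n}. \tag{4.1}$$

Suppose also that $R_n$ is regularly varying with index $-r$, and that $\limsup M_n/R_n\le su^r+ru^{-s}$ for some $0<u\le1$. Then

$$\liminf_n\ \sup_P\|Bias\|^2/R_n\ge su^r. \tag{4.2}$$

For each $r$ there is a model in which (4.2) is attained for every $u$.

The case $u=1$ concerns asymptotically minimax estimators. Smaller values of $u$ show that no method of bias reduction can improve on the exchange between risk and bias given by the usual undersmoothing formulas.

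The idea of averaging copies of an estimator and comparing with a minimax bound appears in Kamath et al. (2023, Section 2.2), who use disjoint blocks in a privacy problem. Averaging over all subsamples is what gives the sharp constant.

*Proof.* Average $T_n$ over all ordered subsamples of size $n$ from $l$ observations. The bias is unchanged. The variance of a U-statistic is at most $n/l$ times that of its kernel (Hoeffding, 1948), and this extends coordinatewise to Hilbert space. Hence

$$R_l\le\sup_P\{\|Bias\|^2+(n/l)Var\}\le(1-n/l)\sup_P\|Bias\|^2+(n/l)M_n,$$

which is (4.1). For $u<1$ take $l=\lceil n/u\rceil$. The left side of (4.2) is then at least

$$\{u^r-u(su^r+ru^{-s})\}/(1-u)=su^r.$$

Since $su^r+ru^{-s}\ge1$, the case $u=1$ follows by letting $u\uparrow1$.

For sharpness, let each observation be a sequence of independent $N(\theta_j,1)$ variables with $\sum j^{2p}\theta_j^2\le1$, where $p=r/(2s)$. Multiply the sample means by $\{1-(j/k)^p\}_+$. The maximum squared bias is $k^{-2p}$, and the variance is asymptotic to a constant times $k/n$. Pinsker (1980) proved that the best $k$ gives maximum risk $(1+o(1))R_n$. At that $k$ the two terms are asymptotic to $sR_n$ and $rR_n$. Replacing $k$ by $ku^{-s}$ changes them to $su^rR_n$ and $ru^{-s}R_n$. □

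## 5. CONCLUSIONS

In the normal regression problem (1.1) and (1.3), the equation $Var=2p\,Bias^2$ is incompatible with asymptotic minimaxity under least favorable priors. The relation that carries over from kernel estimators is $V_u\approx r\cdot mse$ with $u$ near one. For linear estimators the two relations coincide.

The margin $c_p$ supplied by our proof is very small, and we have not determined whether the ratio in Theorem 1(b) converges. We also do not know whether that ratio, divided by $2p$, tends to one as $p$ grows. Finally, Theorem 1 relies on normal errors. For other error laws it is natural to ask whether part (a) holds with a jackknife variance in place of $V_u$.

## REFERENCES

Armstrong, T. B. and Kolesár, M. (2020), "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11, 1–39.

Brown, L. D. and Low, M. G. (1996), "Asymptotic Equivalence of Nonparametric Regression and White Noise," *The Annals of Statistics*, 24, 2384–2398.

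Cai, T. T. and Low, M. G. (2003), "A Note on Nonparametric Estimation of Linear Functionals," *The Annals of Statistics*, 31, 1140–1153.

Chernoff, H. (1981), "A Note on an Inequality Involving the Normal Distribution," *The Annals of Probability*, 9, 533–535.

Derumigny, A. and Schmidt-Hieber, J. (2023), "On Lower Bounds for the Bias-Variance Trade-Off," *The Annals of Statistics*, 51, 1510–1533.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Donoho, D. L. and Low, M. G. (1992), "Renormalization Exponents and Optimal Pointwise Rates of Convergence," *The Annals of Statistics*, 20, 944–970.

Eubank, R. L. and Schucany, W. R. (1990), "Adaptive Bandwidth Choice for Kernel Regression," Technical Report SMU/DS/TR/241, Southern Methodist University.

Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

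Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011), "Estimation in Gaussian Noise: Properties of the Minimum Mean-Square Error," *IEEE Transactions on Information Theory*, 57, 2371–2385.

Hoeffding, W. (1948), "A Class of Statistics with Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Ibragimov, I. A. and Khas'minskii, R. Z. (1984), "On Nonparametric Estimation of the Value of a Linear Functional in Gaussian White Noise," *Theory of Probability and Its Applications*, 29, 18–32.

Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023), "A Bias-Accuracy-Privacy Trilemma for Statistical Estimation," arXiv:2301.13334.

Le Cam, L. (1986), *Asymptotic Methods in Statistical Decision Theory*, New York: Springer-Verlag.

Low, M. G. (1995), "Bias-Variance Tradeoffs in Functional Estimation Problems," *The Annals of Statistics*, 23, 824–835.

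Pinsker, M. S. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, 16, 120–133.

Sacks, J. and Strawderman, W. (1982), "Improvements on Linear Minimax Estimates," *Statistical Decision Theory and Related Topics III*, Vol. 2, eds. S. S. Gupta and J. O. Berger, New York: Academic Press, pp. 287–304.
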